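# Concave Continuation Can Recover Images from Far Fewer Random Fourier Samples than Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the continuation method for ℓ₁ data fitting with concave regularization of the isotropic gradient. The data are $q$ uniformly random Fourier samples of a piecewise constant image with $p$ pixels, $s$ of which are edge pixels. For noiseless data and a suitable schedule, we prove exact recovery once $q\ge C\gamma^2s_*\log p$, with an explicit probability. Here $\gamma$ is a trace constant of the edge set, and $s_*\le s$ is the largest number of edge pixels in one band of contrasts. A band has ratio $m+\log p$, where $m$ bounds the numbers of regions and of contrast values.

For phantoms made of a moderate number of large, separated, equal discs, $\gamma$ is bounded and the probability tends to one. On the same phantoms we prove that total variation needs order $s\log p$ samples. With geometrically decaying contrasts of dynamic range at most $p$, continuation needs only $O(s\log\log p)$ samples. With a much larger dynamic range it needs fewer samples than there are edge pixels, and it recovers the image even when the image is not a global minimizer of the cost function.

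**Keywords:** Compressed sensing, Concave regularization, Continuation, Exact recovery, ℓ₁ data fitting, MRI, Riesz products, Total variation

## 1 Introduction

In magnetic resonance imaging, an image $u_o$ with $p$ pixels has to be recovered from data
$$v=Au_o+\nu, \tag{1}$$
where $A$ returns a few Fourier coefficients and $\nu$ is noise. Let $G_ju\in\mathbb R^2$ be the discrete gradient of $u$ at pixel $j$. The standard regularization term is the total variation $\mathrm{TV}(u)=\sum_j|G_ju|$. Candès, Romberg and Tao [6] showed that it recovers an image with $s$ nonzero gradients from $O(s\log p)$ uniformly random samples. Refinements are given in [1, 14].

Nikolova, Ng and Tam [12] proposed to combine ℓ₁ data fitting with a concave potential $\varphi$, and to reach the resulting cost function by graduated nonconvexity [4]. After a rescaling of the parameters, the family used in their experiments has the form
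$$\mathcal F_a(u)=\|Au-v\|_1+\beta\sum_j\varphi_a(|G_ju|),\qquad \varphi_a(t)=\frac{\varphi(at)}{a},\quad \varphi_0(t)=t, \tag{2}$$
with $\varphi(t)=t/(1+t)$. One minimizes the convex function $\mathcal F_0$ and then follows local minimizers as $a$ grows. From 5% of the Fourier coefficients of a phantom, chosen at random, they obtained a PSNR of 80 dB, while TV gave 19 dB. Their theory describes the structure of local minimizers. It does not say why continuation should find the right one when its convex starting point is wrong.

Similar gains have been observed with other concave penalties and sampling patterns [7, 8, 15, 17, 18]. The available theory is of three kinds.

- Recovery conditions for global minimizers [8, 17] do not show that a descent method finds them.
- Multistage convex relaxation [19] removes bias under conditions similar to those needed by the convex method.
- For sparse vectors and Gaussian matrices, two-step reweighting strictly improves the ℓ₁ threshold for certain amplitude laws [11]. Message passing with continuation is studied in [20].

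We know of no published proof that concave continuation needs fewer random Fourier samples than TV. Such a proof also requires a lower bound for TV on the image at hand, whereas the known bounds of order $s\log p$ rest on Dirac combs [3, 6]. The convex method of [13] avoids TV altogether, but it concerns a different, algebraic, model of edges.

This paper supplies both halves of the comparison.

**Recovery.** Theorem 1 (Section 2) shows that continuation pays the factor $\log p$ only for the $s_*$ edge pixels in the most populated band of contrasts. The number of samples also involves a trace constant of the edge set. The probability of success involves the number of regions and the overlap of the edge set with its translates. The result covers every continuous descent to a local minimizer, as well as a finite algorithm with one convex problem per stage. It is stable under small noise.

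**Failure of TV.** Theorem 2 (Section 3) gives a lower bound for TV on an individual image whose edge set has small overlap with its translates. It holds for every data fitting term.

Section 4 compares the two on phantoms made of discs. With $K$ geometrically decaying contrasts, continuation gains a factor at least of order $K$. The gain we prove requires widely spread contrasts: if they all lie in one band, then $s_*=s$. Section 5 states the limits of the results, and two technical proofs are in the Appendix.

The idea of detecting strong components before weak ones is familiar from greedy methods [9] and motivates reweighting [7]. Our sampling estimates combine bounds for fixed vectors, in the spirit of [5, 6], with the uniform bound of Haviv and Regev [10]. The lower bound uses Riesz products [21] to obtain, for one data vector, a form of the quotient property of [16].

## 2 Recovery by Continuation

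Pixels and frequencies range over $J=\mathbb Z_N^2$. We put $p=N^2$ and $L=\log p$. Images are real, and
$$G_ju=\big(u[j+e_1]-u[j],\;u[j+e_2]-u[j]\big).$$
A *field* is a family $h=(h_j)_{j\in J}$ of vectors in $\mathbb R^2$. Its norms $\|h\|_1,\|h\|_2,\|h\|_\infty$ are those of the sequence of Euclidean lengths $|h_j|$. For an image or a field $f$ we write
$$\hat f(\omega)=\sum_jf_j\,\overline{\chi_\omega(j)},\qquad \chi_\omega(j)=e^{2\pi i\,\omega\cdot j/N}.$$
For a uniform random $\omega$, Parseval's identity reads $\mathbb E|\hat f(\omega)|^2=\|f\|_2^2$. The letter $C$ denotes absolute constants. Throughout, $p$ is larger than a constant that depends only on $\varphi$.

**H1** We have $Au=(\hat u(\omega_i))_{i=0}^q$, where $\omega_0=0$ and $\omega_1,\dots,\omega_q$ are independent and uniform on $J$. The noise $\nu$ belongs to the range of $A$.

The last condition only says that the data agree at repeated frequencies and are conjugate at opposite ones. Let $\zeta$ be the image with $A\zeta=\nu$ whose spectrum lies in $\{\pm\omega_i\}$. Then $\|\zeta\|_2\le\sqrt{2/p}\,\|\nu\|_2$. Since $\|G\zeta\|_2\le\sqrt8\|\zeta\|_2$, we get
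$$\|\zeta\|_1\le\sqrt2\,\|\nu\|_2,\qquad \mathrm{TV}(\zeta)\le4\|\nu\|_2. \tag{3}$$

**H2** The function $\varphi$ is concave and $\mathcal C^1$ on $[0,\infty)$, and:

- (a) $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi'>0$;
- (b) $\varphi'$ is Lipschitz with constant $\kappa$;
- (c) $C_\varphi:=4+\sum_{i\ge0}\varphi'(2^i)<\infty$.

All four potentials in [12, Table 1] satisfy H2 after normalization.

A *reweighting step* at level $a$ replaces an image $u^-$ by any minimizer of the coercive convex function
$$u\mapsto\|Au-v\|_1+\beta\sum_j\varphi'(a|G_ju^-|)\,|G_ju|. \tag{4}$$

**Definition 1.** Let $0=a_0<a_1<\dots<a_T=\alpha$. A *continuation sequence* starts from a minimizer $u^{(0)}$ of $\mathcal F_0$. Each $u^{(n)}$ is then obtained from $u^{(n-1)}$ in one of two ways.

- (D) It is a local minimizer of $\mathcal F_{a_n}$, joined to $u^{(n-1)}$ by a continuous path on which $\mathcal F_{a_n}\le\mathcal F_{a_n}(u^{(n-1)})$.
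- (R) It results from any positive finite number of reweighting steps at level $a_n$.

### 2.1 Motivation and the parameters of an image

Fix a nonconstant image $u_o$ and put
$$x=Gu_o,\qquad S=\{j:x_j\ne0\},\qquad s=\#S.$$
The numbers $|x_j|$, $j\in S$, are the *contrasts*. The largest and the smallest are $c_{\max}$ and $c_{\min}$. Let $W$ be the space of gradient fields $G\psi$ supported in $S$, and let $P_W$ be the orthogonal projection onto it. Then $\dim W+1$ is the number of regions on which the equations $G_j\psi=0$, $j\notin S$, force $\psi$ to be constant.

We use four parameters.

- The integer $m\le p$ is an upper bound for $\dim W$ and for the number of distinct contrasts. We set $\lambda=m+L$.
- The *band size* is
$$s_*=\max_{t>0}\#\{j:\ t<|x_j|\le\lambda t\}. \tag{5}$$
- The *trace constant* $\gamma$ is the least number $\ge1$ such that
$$\|h-P_Wh\|_1\le\gamma\sum_{j\notin S}|h_j|\qquad\text{for all }h=G\psi. \tag{6}$$
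It is finite, because the left side vanishes whenever the right side does.
- The *overlap* is
$$\eta=\Big(\sum_{t\in J}\#\big(S\cap(S+t)\big)^2\Big)^{1/3}.$$

Always $\eta\le s\le ms_*$. For a straight edge, $\eta$ is comparable to $s$. For a circle it is smaller by a power of $s$ (Lemma 7).

At level $a$, the edges fall into three groups. Those with contrast well above $1/a$ have small weights in (4), so they no longer use up samples. Those with contrast far below $1/a$ act as a small perturbation. Only a bounded number of bands in between have to be recovered at that level.

To express this, define
$$w_j=\varphi'(a|x_j|),\qquad J_a=\{j:\ a|x_j|\le\lambda^{-4}\},\qquad t_a=\sum_{j\in J_a}|x_j|,\qquad \delta_a=\frac{s_*}{a\lambda^4}.$$
The set $J_a$ contains $J\setminus S$ and decreases with $a$. Summing over bands of ratio $\lambda\ge2$ gives, for $a>0$,
$$t_a\le2\delta_a,\qquad t_0\le2s_*c_{\max},\qquad \sum_{j\notin J_a}w_j\le s_*\Big(4+\sum_{i\ge0}\varphi'(\lambda^i)\Big)\le C_\varphi s_*. \tag{7}$$
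Let $z^a$ be the field equal to $w_jx_j/|x_j|$ outside $J_a$ and to zero on $J_a$.

### 2.2 Preliminary results

**Lemma 1.** *If a field $f$ is supported in $S$ and $\omega$ is uniform, then*
$$\mathbb E|\hat f(\omega)|^4\le\eta^3\|f\|_\infty^4\qquad\text{and}\qquad \mathbb E|\hat f(\omega)|^4\le16\,\eta\,\|f\|_2^4.$$

*Proof.* By Parseval's identity, $\mathbb E|\hat f|^4=\sum_t\big(\sum_j\langle f_j,f_{j-t}\rangle\big)^2$. This gives the first bound.

For the second, let $\|f\|_2=1$ and write $f=f'+f''$, where $f'$ keeps the entries of length at most $\eta^{-1/2}$. The first bound gives $\mathbb E|\widehat{f'}|^4\le\eta$. The field $f''$ has at most $\eta$ nonzero entries, so $\mathbb E|\widehat{f''}|^4\le\|f''\|_1^2\|f''\|_2^2\le\eta$. The triangle inequality in $L^4$ ends the proof. □

Define an operator on fields by
$$(Mf)_j=\frac1q\sum_{i=1}^q\operatorname{Re}\big[\hat f(\omega_i)\chi_{\omega_i}(j)\big].$$
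It is symmetric, $\langle Mf,f\rangle=q^{-1}\sum_{i\ge1}|\hat f(\omega_i)|^2$, and $\mathbb EM=I$. The gradient is a Fourier multiplier of length at most $\sqrt8$, so
$$\langle MG\psi,G\psi\rangle\le8\|A\psi\|_2^2/q. \tag{8}$$

A *direction field* is a field equal to $x_j/|x_j|$ on a set $\{j:t<|x_j|\le t'\}$, with $t\ge0$, and to zero elsewhere. There are at most $m^2$ nonzero direction fields. Together with $W$ they span a space $U$ of dimension at most $2m$. Fix an orthonormal basis of $W$ and put $\theta=18\sqrt{L/q}$.

**Lemma 2.** *Let $q\le p$. With probability at least $1-256\,m^3\eta/q-1/p$, the following hold.*

- *(a) $|\langle(M-I)y,z\rangle|\le\|y\|_2\|z\|_2/(2\sqrt m)$ for all $y,z\in U$.*
- *(b) $\|(M-I)f\|_\infty\le\theta\|f\|_2$ whenever $f$ is a direction field or a basis vector of $W$.*
- *(c) $\|f\|_2^2\le4\langle Mf,f\rangle+CL^3\|f\|_1^2/q$ for all fields $f$.*

The proof is in Appendix 6.1. The uniform estimate (c) loses powers of $L$. We use it only for second-order terms, where the loss affects the width of a band but not the number of samples. Put
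$$[\psi]=\sum_{j\notin S}|G_j\psi|+\|A\psi\|_2.$$

**Proposition 1.** *There is $C_1$, depending only on $\varphi$, with the following property. If $q\ge C_1\gamma^2s_*L$ and (a)–(c) hold, then for every image $\psi$ and every $a\ge0$,*
$$|\langle z^a,G\psi\rangle|\le\tfrac14[\psi],\qquad \|G\psi\|_2\le\frac{\lambda}{\sqrt{s_*}}\,[\psi]. \tag{9}$$

*Proof.* Write $h=G\psi=y+g$ with $y=P_Wh$, and put $\varepsilon=\theta\gamma[\psi]$. By (6) and (8),
$$\theta\|g\|_1\le\varepsilon,\qquad \langle Mh,h\rangle^{1/2}\le\varepsilon.$$
By (a), the quadratic form of $M$ on $U$ lies between $\frac12\|\cdot\|_2^2$ and $\frac32\|\cdot\|_2^2$. Expanding $y$ in the basis of $W$, we obtain from (b) that $\|(M-I)y\|_\infty\le\sqrt m\,\theta\|y\|_2$. Since $\langle y,g\rangle=0$,
$$\tfrac12\|y\|_2^2\le\langle My,y\rangle=\langle My,h\rangle-\langle(M-I)y,g\rangle\le\big(\sqrt{3/2}+\sqrt m\big)\varepsilon\|y\|_2.$$
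Hence
$$\|y\|_2\le5\sqrt m\,\varepsilon. \tag{10}$$

Put $Z=\sqrt{C_\varphi s_*}$, so that $\|z^a\|_2\le Z$ by (7). Since $\varphi'$ is nonincreasing, $z^a=\int_0^1f^\tau\,d\tau$, where $f^\tau$ is the direction field of the set $\{j\notin J_a:w_j>\tau\}$. Thus $z^a\in U$. Moreover $\int_0^1\|f^\tau\|_2^2\,d\tau\le Z^2$, so (b) gives $\|(M-I)z^a\|_\infty\le\theta Z$.

Now decompose
$$\langle z^a,h\rangle=\langle Mz^a,h\rangle-\langle(M-I)z^a,g\rangle-\langle(M-I)z^a,y\rangle.$$
The three terms are bounded by $\sqrt{3/2}\,Z\varepsilon$, by $Z\varepsilon$ and, using (a) and (10), by $\frac52Z\varepsilon$. Their sum is at most $90\gamma\sqrt{C_\varphi s_*L/q}\,[\psi]$. This proves the first inequality when $C_1$ is large.

Finally, (c) applied to $g=h-y$ gives
$$\|g\|_2^2\le8\varepsilon^2+12\|y\|_2^2+CL^2\varepsilon^2.$$
With (10), this yields $\|h\|_2^2\le C(m+L^2)\varepsilon^2\le C\lambda^2\gamma^2L[\psi]^2/q$. The second inequality follows when $C_1$ is large. □

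### 2.3 Confining the iterates

This subsection is deterministic. We assume (9) and $0<\beta\le1$. For an image $u$, write $h=G(u-u_o)$ and define
$$\begin{aligned}
D_a(u)&=\beta^{-1}\|Au-v\|_1+\sum_{j\in J_a}|h_j|+\|\nu\|_2,\\
\Lambda_a(u)&=\beta^{-1}\|Au-v\|_1+\sum_jw_j\big(|x_j+h_j|-|x_j|\big),\\
\mathcal E_a(u)&=\beta^{-1}\mathcal F_a(u)-\sum_j\varphi_a(|x_j|).
\end{aligned}$$
The function $D_a$ measures the error. It is continuous in $u$, nonincreasing in $a$, and satisfies $[u-u_o]\le D_a(u)$. The function $\Lambda_a$ is obtained from the shifted cost $\mathcal E_a$ by linearizing the potential at the true contrasts.

For $a>0$ put
$$\rho_a=\frac{s_*}{4\kappa a\lambda^2}=\frac{\lambda^2}{4\kappa}\,\delta_a.$$
By (9), any two images $u,u'$ with error fields $h,h'$ satisfy
$$\kappa a\|h\|_2\|h'\|_2\le\frac{D_a(u)D_a(u')}{4\rho_a}. \tag{11}$$

**Lemma 3.** *For all $u$ and all $a\ge0$,*
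$$\tfrac12D_a(u)-2t_a-\|\nu\|_2\le\Lambda_a(u)\le\big(1+\lambda\sqrt{C_\varphi}\big)D_a(u).$$

*Proof.* For $j\notin J_a$, convexity gives $w_j(|x_j+h_j|-|x_j|)\ge\langle z^a_j,h_j\rangle$. For $j\in J_a$ we have $1\ge w_j\ge1-\kappa\lambda^{-4}\ge\frac34$, so the same term is at least $\frac34|h_j|-2|x_j|$. Summing and using (9),
$$\Lambda_a(u)\ge\tfrac34\big(D_a(u)-\|\nu\|_2\big)-2t_a-\tfrac14D_a(u).$$
This implies the lower bound. By (7) and the Cauchy–Schwarz inequality, $\Lambda_a(u)\le D_a(u)+\sqrt{C_\varphi s_*}\,\|h\|_2$. The upper bound follows from (9). □

**Lemma 4.** *The inequality*
$$D_a(u)\le8t_a+20\|\nu\|_2 \tag{12}$$
*holds in each of the following cases.*

- *(i) $a=0$ and $u$ minimizes $\mathcal F_0$.*
- *(ii) $a>0$ and $u$ results from a reweighting step applied to an image $u^-$ with $D_a(u^-)\le\rho_a$.*
- *(iii) $a>0$ and $u$ is a local minimizer of $\mathcal F_a$ with $D_a(u)\le\rho_a$.*

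*Proof.* Consider (ii). Let $w_j^-\in(0,1]$ be the weights in (4), and let $h^-=G(u^--u_o)$. We compare $u$ with $u_o+\zeta$, which fits the data exactly. By (3),
$$\beta^{-1}\|Au-v\|_1+\sum_jw_j^-\big(|x_j+h_j|-|x_j|\big)\le4\|\nu\|_2.$$
By H2(b), $|w_j-w_j^-|\le\kappa a|h_j^-|$. Hence (11) gives
$$\Lambda_a(u)\le4\|\nu\|_2+\kappa a\|h^-\|_2\|h\|_2\le4\|\nu\|_2+\tfrac14D_a(u).$$
Lemma 3 now yields (12).

Case (i) is the same computation with $w_j^-=w_j=1$.

In case (iii), take $u^-=u$ in (4). By concavity, this function, shifted by a constant, lies above $\mathcal F_a$ and agrees with it at $u$. So $u$ is a local minimizer of (4), and hence a global one. Case (ii) applies. □

Lemma 4 says that every local minimizer within distance $\rho_a$ of the true image is in fact much closer to it. The next lemma shows that a descent cannot leave this neighborhood.

**Lemma 5.** *Let $a>0$, $\|\nu\|_2\le\delta_a$ and $D_a(u^-)\le52\delta_a$. Then $D_a<\rho_a$ along every continuous path that starts at $u^-$ and on which $\mathcal F_a\le\mathcal F_a(u^-)$.*

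*Proof.* Concavity and H2(b) give
$$\Lambda_a(u)-\tfrac12\kappa a\|h\|_2^2\le\mathcal E_a(u)\le\Lambda_a(u).$$
By Lemma 3, $\mathcal E_a(u^-)\le52(1+\lambda\sqrt{C_\varphi})\delta_a$. If $D_a(u)=\rho_a$, then Lemma 3, (7) and (11) give
$$\mathcal E_a(u)\ge\tfrac12\rho_a-5\delta_a-\tfrac18\rho_a=\Big(\frac{3\lambda^2}{32\kappa}-5\Big)\delta_a.$$
Since $\lambda\ge\log p$ is large, this exceeds $\mathcal E_a(u^-)$, and also $52\delta_a<\rho_a$. The path therefore starts in $\{D_a<\rho_a\}$ and cannot meet $\{D_a=\rho_a\}$. □

### 2.4 The recovery theorem

**H3** The parameters satisfy $0<\beta\le1$, $a_1\le1/(\lambda^4c_{\max})$, and $a_{n+1}\le2a_n$ for $n\ge1$.

The uniform schedule $a_n=n\alpha/T$ of [12] meets these conditions on the $a_n$ when $T$ is large enough.

**Theorem 1.** *Assume H1 and H2. Let $u_o$ be a nonconstant image with parameters $m,\lambda,s_*,\gamma,\eta$, and let*
$$C_1\gamma^2s_*\log p\le q\le p.$$
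*With probability at least $1-256\,m^3\eta/q-1/p$, the following hold simultaneously for all parameters meeting H3 and all continuation sequences.*

*(i) If $\nu=0$ and $\alpha>1/(\lambda^4c_{\min})$, then $u^{(T)}=u_o$.*

*(ii) For every noise vector with $\alpha\|\nu\|_2\le s_*/\lambda^4$,*
$$\|G(u^{(T)}-u_o)\|_2\le\frac{\lambda}{\sqrt{s_*}}\big(8t_\alpha+20\|\nu\|_2\big).$$

*Proof.* We work on the event of Lemma 2, so that (9) holds. In both parts, $\|\nu\|_2\le\delta_\alpha\le\delta_{a_n}$ for all $n\ge1$. We prove by induction that $u^{(n)}$ satisfies (12) with $a=a_n$. For $n=0$ this is Lemma 4(i).

Let $n\ge1$ and $a=a_n$. By (7) and H3, $t_{a_{n-1}}\le4\delta_a$. Therefore
$$D_a(u^{(n-1)})\le D_{a_{n-1}}(u^{(n-1)})\le32\delta_a+20\delta_a=52\delta_a<\rho_a.$$
In case (D), Lemma 5 gives $D_a(u^{(n)})<\rho_a$, and Lemma 4(iii) applies. In case (R), Lemma 4(ii) applies to the first step. Its output has $D_a\le36\delta_a<\rho_a$, so the lemma applies to every later step too. This completes the induction.

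Statement (ii) follows from (9) and (12). Under the assumptions of (i), $t_\alpha=0$, so $\psi=u^{(T)}-u_o$ satisfies $[\psi]=0$. By (9), $\psi$ is constant. The zero frequency is sampled, so $\psi=0$. □

**Remark 1.** Since $\eta\le ms_*$, the failure probability is at most $256m^4/(C_1\log p)+1/p$. It tends to zero for every family of images with bounded $m$, whatever their edges and junctions. When the overlap is small, $m$ may grow like a power of $p$, as in Section 4.

**Remark 2.** Take $a_n=2^{n-1}/(\lambda^4c_{\max})$ and one reweighting step per stage. Then (i) gives exact recovery after at most $3+\log_2(c_{\max}/c_{\min})$ convex problems. The nonsmooth data fitting term allows a single value of $\beta$ to serve at every scale of contrast.

## 3 A Lower Bound for Total Variation

We show that, with too few samples, the objects in an image can be replaced by a diffuse pattern that has the same samples and a much smaller total variation.

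### 3.1 Interpolation by Riesz products

The next lemma gains a factor of order $\sqrt{\log p}$ over the elementary bound (3).

**Lemma 6.** *Let $q\le p^{3/4}$. Let $f$ be an image of mean zero, and let $Y>0$ satisfy*
$$q\|f\|_\infty\le YL/100,\qquad q\|f\|_2^2\le Y^2L/100. \tag{13}$$
*Outside an event of probability $4p^{-1/50}$, the following holds. If $|\hat f(\omega_i)|\le Y/2$ for $1\le i\le q$, then some image $\mu$ with $\|\mu\|_1\le3Y$ satisfies $\hat\mu(\omega_i)=\hat f(\omega_i)$ for $1\le i\le q$.*

*Proof.* Put $b(\omega)=\hat f(\omega)/Y$ if this number has modulus at most $1/2$, and $b(\omega)=0$ otherwise. Let
$$b_i=b(\omega_i),\qquad \xi_i=\operatorname{Re}(b_i\chi_{\omega_i}),\qquad \Pi=\prod_{i=1}^q(1+\xi_i)>0.$$
Let $\Pi_i$ be the product without its $i$th factor. It is independent of $\omega_i$, and
$$\hat\Pi(\omega)=\hat\Pi_i(\omega)+\tfrac12b_i\hat\Pi_i(\omega-\omega_i)+\tfrac12\overline{b_i}\,\hat\Pi_i(\omega+\omega_i).$$
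Put $r_i=\hat\Pi(\omega_i)-\frac12b_i\hat\Pi(0)$. Using the identity at $\omega=\omega_i$ and at $\omega=0$, we obtain
$$|r_i|\le\tfrac98|\hat\Pi_i(\omega_i)|+\tfrac14|\hat\Pi_i(2\omega_i)|.$$
The map $\omega\mapsto2\omega$ is at most four-to-one. Independence and Parseval's identity therefore give $\mathbb E|r_i|^2\le3\,\mathbb E\|\Pi_i\|_2^2$.

Fourier inversion gives $\mathbb E[\hat f(\omega)\chi_\omega(j)]=f_j$. The frequencies discarded in the definition of $b$ contribute at most $2\|f\|_2^2/Y$ to this expectation. Thus, for each pixel $j$,
$$\mathbb E(1+\xi_i(j))^2\le1+2\|f\|_\infty/Y+5\|f\|_2^2/Y^2.$$
By (13), $\mathbb E\|\Pi_i\|_2^2\le p^{1.07}$. Hence $\sum_i|r_i|^2\le p^{1.9}$, except with probability $3p^{-0.08}$.

Each $\xi_i$ has mean zero over the pixels, because $b(0)=0$. Also $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Jensen's inequality then gives
$$\hat\Pi(0)\ge p\exp\Big(-\sum_i|b_i|^2\Big).$$
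Since $e^t\le1+2t$ on $[0,1/4]$, condition (13) implies $\mathbb E\exp(\sum_i|b_i|^2)\le p^{0.02}$. Hence $\hat\Pi(0)\ge p^{0.96}$, except with probability $p^{-0.02}$.

Outside these two events, the image $\mu_0=2Y\Pi/\hat\Pi(0)$ satisfies $\|\mu_0\|_1=2Y$ and
$$\Big(\sum_{i=1}^q|\hat\mu_0(\omega_i)-Yb_i|^2\Big)^{1/2}\le2Yp^{-0.01}.$$
By hypothesis $Yb_i=\hat f(\omega_i)$. We remove the remaining discrepancy as in (3), using only the frequencies $\pm\omega_1,\dots,\pm\omega_q$. For large $p$ this adds at most $Y$ to the ℓ₁ norm. □

### 3.2 Replacing the objects

A *silhouette* of $u_o$ is a nonconstant image $\sigma$ such that $\|\sigma\|_\infty\le1$ and each $G_j\sigma$ is a nonnegative multiple of $x_j$. For example, if $u_o=\sum_ic_i\mathbf 1_{\Omega_i}$ with separated sets $\Omega_i$, then $\sum_i\operatorname{sign}(c_i)\mathbf 1_{\Omega_i}$ is a silhouette. Its total variation is at least $s$, whatever the contrasts.

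**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma$ be a silhouette, let $P=\mathrm{TV}(\sigma)$, and suppose that*
$$q\le\min\{c_0P\log p,\ p^{3/4}\}. \tag{14}$$
*With probability at least*
$$1-CL^5(\eta/P)^3-4Lp^{-1/50}, \tag{15}$$
*there is an image $\psi$ with $A\psi=A\sigma$ and $\mathrm{TV}(\psi)\le P/4$.*

*Proof.* Let $\ell$ range over the powers of two $1,2,\dots,\ell_*$, where $\ell_*\le N<2\ell_*$. There are at most $L$ of them. Let $B_\ell$ be the average of the translations by $\{0,\dots,\ell-1\}^2$. Then
$$\mathrm{TV}(B_\ell\mu)\le4\|\mu\|_1/\ell. \tag{16}$$
For $\ell<\ell_*$, let $V_\ell$ be the average of the four translations by $\{0,\ell\}^2$, so that $B_{2\ell}=B_\ell V_\ell$. Let $V_{\ell_*}$ be the average of all translations. With $f_\ell=\sigma-V_\ell\sigma$, telescoping gives
$$\sigma=\sum_\ell B_\ell f_\ell+\text{constant}.$$
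Every translation in $V_\ell$ consists of at most $2\ell$ unit steps. So $f_\ell$ has mean zero and, with $g=G\sigma$,
$$\|f_\ell\|_\infty\le2,\qquad \|f_\ell\|_2^2\le2\|f_\ell\|_1\le4\ell P,\qquad |\hat f_\ell(\omega)|\le2\ell\,|\hat g(\omega)|.$$

Put $Y_\ell=P(\sqrt\ell+\ell/L)/216$. If $c_0$ is small enough, (14) implies (13) for every pair $(f_\ell,Y_\ell)$.

The field $g$ is supported in $S$ and $\|g\|_\infty\le2\sqrt2$. By Lemma 1 and Markov's inequality,
$$|\hat g(\omega_i)|\le\frac{P}{864L}\qquad(1\le i\le q),$$
except with probability $Cq\eta^3L^4/P^4\le CL^5(\eta/P)^3$. These bounds imply $|\hat f_\ell(\omega_i)|\le Y_\ell/2$ for all $\ell$ and $i$.

Lemma 6 now provides images $\mu_\ell$ with the probability (15). Let $\psi$ be $\sum_\ell B_\ell\mu_\ell$ plus the constant that gives it the mean of $\sigma$. Then $A\psi=A\sigma$, and (16) yields
$$\mathrm{TV}(\psi)\le\sum_\ell\frac{12Y_\ell}{\ell}\le\frac P{18}\Big(\frac1{1-2^{-1/2}}+1\Big)\le\frac P4.\qquad\square$$

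**Theorem 2.** *Assume H1. Let $\sigma$ be a silhouette of $u_o$ with $P=\mathrm{TV}(\sigma)$, and assume (14). With the probability (15), the following holds simultaneously for all $\beta>0$ and all data fitting terms $\Theta$. Every finite-cost minimizer $u^*$ of $\Theta(Au)+\beta\,\mathrm{TV}(u)$ satisfies*
$$\sum_{j\in Q}|G_j\sigma|\ge\frac P4,\qquad\text{where}\quad Q=\big\{j\in S:\ |G_ju^*-x_j|>\tfrac12|x_j|\big\}.$$
*In particular $u^*\ne u_o$.*

*Proof.* Take $\psi$ from Proposition 2 and put $g=G\sigma$. Adding $t(\psi-\sigma)$ to $u^*$ does not change $Au^*$. So for $t>0$,
$$\mathrm{TV}(u^*)\le\mathrm{TV}(u^*-t\sigma)+tP/4.$$
For $j\in S\setminus Q$, the vector $G_ju^*$ is nonzero and makes an angle of at most $\pi/6$ with $x_j$. The right derivative of $|G_ju^*-tg_j|$ at $t=0$ is then at most $-\frac{\sqrt3}2|g_j|$. For $j\in Q$ it is at most $|g_j|$, and outside $S$ it is zero. With $P_Q=\sum_{j\in Q}|g_j|$, we obtain
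$$0\le-\tfrac{\sqrt3}2(P-P_Q)+P_Q+\tfrac14P.$$
This implies $P_Q\ge P/4$. □

The theorem covers ℓ₁-TV, ℓ₂-TV and TV minimization under the constraint $Au=v$.

## 4 Comparison on Phantoms

A *disc phantom* is an image
$$u_o=\sum_{i=1}^Kc_i\mathbf 1_{\Omega_i},\qquad \Omega_i=\{j:|j-o_i|<R\},\qquad c_i\ne0.$$
We require that the centers $o_i\in J$ be at mutual distance at least $5R$, that $R$ be a multiple of $4$, and that
$$p^{1/4}\le R\le N/5,\qquad K\le R^{1/40}.$$

**Lemma 7.** *In a disc phantom, each disc contributes between $R$ and $CR$ edge pixels. Moreover $\dim W=K$, $\gamma\le C$ and $\eta\le CK^{4/3}R^{8/9}$.*

The proof is in Appendix 6.2. The contrasts are among the numbers $|c_i|$ and $\sqrt2|c_i|$. We therefore take $m=2K$ and $\lambda=2K+\log p$.

**Theorem 3.** *Assume H1 and H2. There is $C_2$, depending only on $\varphi$, such that each statement below holds with probability tending to one as $p\to\infty$. The convergence is uniform over disc phantoms.*

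*(i) If $C_2s_*\log p\le q\le p$, both conclusions of Theorem 1 hold. In particular, for noiseless data, every continuation sequence meeting H3 with $\alpha>1/(\lambda^4c_{\min})$ ends at $u_o$.*

*(ii) If $q\le c_0s\log p$, every TV-regularized reconstruction has a relative gradient error larger than $1/2$ on at least $s/6$ edge pixels.*

*Proof.* The contrasts of one disc lie in one band, so $s_*\ge R$. In case (i), Lemma 7 gives
$$m^3\eta/q\le CK^{13/3}R^{-1/9}\le CR^{-1/360}\to0.$$
Since $\gamma\le C$, Theorem 1 applies.

For (ii), take $\sigma=\sum_i\operatorname{sign}(c_i)\mathbf 1_{\Omega_i}$. Then $P\ge s\ge KR$, and $c_0sL\le p^{3/4}$ for large $p$. Also
$$L^5(\eta/P)^3\le CL^5KR^{-1/3}\to0.$$
Theorem 2 applies. Since $|G_j\sigma|\le\sqrt2$, it gives $\#Q\ge s/(4\sqrt2)\ge s/6$. □

Together with the upper bound of [6], part (ii) shows that TV needs a number of samples of exact order $s\log p$ on every disc phantom.

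**Corollary 1.** *Consider disc phantoms with $c_i=\lambda^{-i}$ and $K\to\infty$. Take noiseless data and*
$$q=\big\lceil2C_2(s/K)\log p\big\rceil.$$
*With probability tending to one, continuation recovers $u_o$ as in Theorem 3(i), while TV fails as in Theorem 3(ii). In particular:*

*(a) For $K=\lfloor\log p/(2\log\log p)\rfloor$, we have $c_{\max}/c_{\min}\le p$ and $q=O(s\log\log p)$.*

*(b) For $K=\lfloor R^{1/40}\rfloor$, we have $q=O(s^{40/41}\log p)=o(s)$. If $\varphi$ is bounded and $\alpha$ is large enough, the recovered image $u_o$ is not a global minimizer of $\mathcal F_\alpha$.*

*Proof.* An interval $(t,\lambda t]$ contains at most one of the numbers $c_i$ and at most one of the numbers $\sqrt2c_i$. Thus $s_*\le2s/K$, and both parts of Theorem 3 apply for large $p$.

In (a), $\lambda\le(\log p)^2$, so $c_{\max}/c_{\min}\le\lambda^K\le p$. In (b), $s$ is of order $R^{41/40}$ and $q=O(R\log p)$.

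For the last claim, note that the range of $A$ has real dimension at most $2q+1$. Hence some image $u'$ with at most $2q+1$ nonzero pixels satisfies $Au'=v$. It has at most $6q+3$ nonzero gradients. For large $p$ and $\alpha$,
$$\mathcal F_\alpha(u')\le\frac\beta\alpha(6q+3)\sup\varphi<\frac\beta\alpha\,s\,\varphi(\alpha c_{\min})\le\mathcal F_\alpha(u_o).\qquad\square$$

Such phantoms exist: take $R$ close to $p^{1/4}$ and place the discs in a row.

**Remark 3.** Continuation is usually justified as an approximation to global minimization. In case (b), the true image minimizes neither the convex cost function nor the final nonconvex one, yet continuation finds it. Its success there comes from the order in which it resolves the contrasts.

## 5 Concluding Remarks

We have proved that ℓ₁ fitting with concave continuation can recover images from an unbounded factor fewer random Fourier samples than TV. The result concerns the isotropic cost function and the sampling model of [12]. On disc phantoms, TV needs a logarithmic number of samples for every edge pixel, whereas continuation needs them only for one band of contrasts.

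The results have four limits.

- They are asymptotic. The constants are not optimized and do not predict the figures observed on a $128\times128$ image.
- The gain requires contrasts spread over many bands. In Corollary 1(b) the dynamic range is exponential in a power of $p$.
- The descents and convex problems in Definition 1 are exact. The penalty splitting used in [12] to approximate them is not analyzed.
- We prove no lower bound for continuation itself. We do not show that $s_*\log p$ samples are necessary, nor that the ratio $\lambda$ in (5) can be replaced by a constant.

## 6 Appendix

### 6.1 Proof of Lemma 2

(a) Let $f_1,\dots,f_d$ be an orthonormal basis of $U$, with $d\le2m$. These fields are supported in $S$. Each $\langle(M-I)f_k,f_l\rangle$ is an average of $q$ independent centered variables. By Lemma 1 and the Cauchy–Schwarz inequality, their variance is at most $16\eta$. Thus
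$$\mathbb E\sum_{k,l}\langle(M-I)f_k,f_l\rangle^2\le64m^2\eta/q.$$
The sum is at most $1/(4m)$, except with probability $256m^3\eta/q$. This implies (a).

(b) Fix one of the at most $2p^2$ fields in question, normalized so that $\|f\|_2=1$. Fix a pixel $j$ and one of the two components. Let $X(\omega)$ be that component of $\operatorname{Re}[\hat f(\omega)\chi_\omega(j)]$. Put $B=\sqrt{q/L}$, and split $X=X'+X''$ according to whether $|\hat f(\omega)|\le B$ or not.

We have $|X'|\le B$ and $\mathbb EX'^2\le1$. By Bernstein's inequality, the sample mean of $X'$ is within $10/B$ of its expectation, except with probability
$$2\exp\Big(-\frac{100L}{2+40/3}\Big)\le2p^{-6}.$$
Next, $|X''|\le|\hat f|^2/B$. So $\mathbb E|X''|\le1/B$, and on the event (a) the sample mean of $|X''|$ is at most $3/(2B)$.

Each component of $((M-I)f)_j$ is therefore at most $12.5/B$ in absolute value, and its length is at most $18/B=\theta$. A union bound costs probability $8p^{-3}$.

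(c) We use [10, Theorem 3.1] for the two-dimensional Fourier matrix, in the following form. There are absolute constants $C',r_0>0$ such that, for large $p$ and $0<r\le r_0$, some integer $q_0\le C'r^{-1}L\log^2(1/r)$ has this property: with probability at least $1-p^{-3}$, a list of $q_0$ independent uniform frequencies satisfies
$$\frac1{q_0}\sum_{i=1}^{q_0}|\hat f(\omega_i)|^2\ge\tfrac12\|f\|_2^2-r\|f\|_1^2\qquad\text{for all }f\in\mathbb C^p.$$

Take $r=C'L^3/q$. If $r>r_0$, then (c) follows from $\|f\|_2\le\|f\|_1$. Otherwise $1/p\le r\le r_0$, so $q_0\le q$. Apply the quoted result to $\lfloor q/q_0\rfloor$ disjoint groups of samples, which together contain at least half of all samples, and to both components of a field. Averaging gives (c), except with probability $p^{-2}$.

Finally, $8p^{-3}+p^{-2}\le1/p$. □

### 6.2 Proof of Lemma 7

Let $S_i$ be the edge set of $\mathbf 1_{\Omega_i}$, and take $o_i$ as the origin. Then $S_i\subset\{j:||j|-R|\le1\}$, and $S_i$ meets every row that meets the disc. Hence $R\le\#S_i\le CR$.

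**The overlap.** Let $n(t)=\#(S_i\cap(S_i+t))$. It vanishes for $|t|>2R+2$. If $j$ and $j-t$ lie in $S_i$ and $t\neq0$, then $|2\langle j,t\rangle-|t|^2|\le4R$. So $j$ lies in a strip of width $4R/|t|\ge1$. A circle of radius comparable to $R$ meets a strip of width $d$ in arcs of total length at most $C\sqrt{Rd}$. Comparing areas gives $n(t)\le CR/\sqrt{1+|t|}$.

Since $\sum_tn(t)\le CR^2$, splitting the sum at $|t|=R^{2/3}$ yields
$$\sum_tn(t)^2\le CR^2\cdot R^{2/3}+CR^{2/3}\cdot R^2\le CR^{8/3}.$$
Now $\eta^{3/4}=(\mathbb E|\widehat{\mathbf 1_S}|^4)^{1/4}$. The triangle inequality gives $\eta^{3/4}\le CKR^{2/3}$, as claimed.

**Chains of triangles.** The gradient $G_j$ involves the triangle $\{j,j+e_1,j+e_2\}$. Call this triangle *flat* if $j\notin S$. We claim that every pixel $y$ within distance $7$ of the circle belongs to a flat triangle with a vertex at least $1/2$ farther from the circle. Each pixel belongs to three triangles, once in each vertex position. Their width in every direction is at least $1/\sqrt2$.

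If $|y|\ge R$, choose the triangle in which $y$ minimizes $\langle\cdot,y\rangle$. Its other vertices $y+d$ satisfy $\langle d,y\rangle\ge0$, and one of them satisfies $\langle d,y\rangle\ge|y|/\sqrt2$. This proves the claim outside the disc.

If $|y|<R$, choose the triangle in which $y$ maximizes $\langle\cdot,y\rangle$. For each other vertex $y+d$ there are three cases.

- If $\langle d,y\rangle\le-1$, then $|y+d|\le|y|$, because $|d|^2\le2$.
- If $\langle d,y\rangle=0$ and $|d|=1$, then $y$ lies on an axis, and $|y+d|^2\le(R-1)^2+1<R^2$.
- If $\langle d,y\rangle=0$ and $|d|^2=2$, then $y=(l,l)$. By parity, $|y+d|^2=2l^2+2\le R^2$. Equality would make $l^2+1$ divisible by $8$, which is impossible.

So the triangle is flat. One vertex has $\langle d,y\rangle\le-|y|/\sqrt2$, and then $|y+d|\le|y|-1/2$. The claim is proved.

Let $y$ be a vertex of a triangle indexed by $S_i$. By the claim, a chain of at most ten flat triangles joins $y$ to a pixel $y'$ on the same side of the circle, at distance between $5$ and $7$ from it. For $h=G\psi$, the difference $|\psi[y]-\psi[y']|$ is at most $\sqrt2$ times the sum of $|h_j|$ along the chain. The chains have bounded length, so each triangle and each endpoint is used a bounded number of times.

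**The trace estimate.** Extend $\psi$ as a constant on the unit square around each pixel, and put
$$H_i=\sum_{j\notin S,\ |j|\le2R+1}|h_j|.$$
On each of the annuli
$$Z^-=\{R/2<|y|<R-3\},\qquad Z^+=\{R+3<|y|<2R\},$$
the extension has total variation at most $\sqrt2H_i$. Let $b^\pm$ be its mean on $Z^\pm$. The Poincaré inequality for functions of bounded variation [2] gives $\int_{Z^\pm}|\psi-b^\pm|\le CRH_i$. Integration along radii then gives, for almost every concentric circle in $Z^\pm$,
$$\int_{|y|=r}|\psi-b^\pm|\le C\Big(H_i+\frac1R\int_{Z^\pm}|\psi-b^\pm|\Big)\le CH_i.$$
Integrate over $3<|r-R|<8$. This bounds the sum of $|\psi[y']-b^\pm|$ over the endpoints $y'$ by $CH_i$. The chains transfer the bound to the vertices $y$, and so
$$\sum_{j\in S_i}\big|h_j-(b^--b^+)G_j\mathbf 1_{\Omega_i}\big|\le CH_i.$$

The neighborhoods that define the $H_i$ are disjoint. Hence some field $h'$ in the span of the $G\mathbf 1_{\Omega_i}$ satisfies
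$$\|h-h'\|_1\le C\sum_{j\notin S}|h_j|.$$
In particular this span equals $W$, so $\dim W=K$. Its generators have disjoint supports, and their nonzero entries have length $1$ or $\sqrt2$. Thus $P_W$ has norm at most $\sqrt2$ for $\|\cdot\|_1$. It follows that $\|h-P_Wh\|_1\le(1+\sqrt2)\|h-h'\|_1$, which proves $\gamma\le C$. □
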